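# The Sign of the Functional Spherical Autocorrelation: An Impossibility Theorem and a Robust Remedy for First-Order Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional spherical autocorrelation of Yeh, Rice and Dubin was designed both to resist outliers and to show the sign of serial dependence. We study how far these aims are compatible in first-order functional autoregressions. We first give bounded symmetric innovations for which the spherical autocorrelation has the wrong sign at every lag. We then show that, in dimension at least four, the lag-one sign can be wrong for every fixed nonzero odd transformation that is bounded on bounded sets, is continuous away from zero, and has increments that vanish at infinity. Finally, we construct a kernel with one data-driven scale that escapes this obstruction. The resulting autocorrelation function is nonnegative definite and has bounded sensitivity to outliers. For semidefinite autoregressive operators it obeys the classical trace formula, with a robust covariance operator, up to a relative error that can be made arbitrarily small at the price of greater sensitivity. The error bound is uniform over lags, dimensions and innovation laws, provided the stationary distribution has no dominant atom. Under the same proviso, and without moment conditions, its estimator is consistent for ergodic series and asymptotically normal for strong white noise.

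## 1 Introduction

Daily price curves, pollution profiles and many other records are naturally treated as sequences of random elements of a Hilbert space $\mathbb H$, usually $L^2[0,1]$. Book-length accounts of such *functional time series* include Bosq (2000) and Horváth and Kokoszka (2012). As with scalar data, the first diagnostic is usually a correlogram. The functional correlograms of Kokoszka et al. (2017) and Mestre et al. (2021) plot norms of autocovariance operators, so they carry no sign and are sensitive to outliers.

Yeh et al. (2023) addressed both problems with the *functional spherical autocorrelation function* (fSACF)

$$
\rho_h=\mathbb E\langle S(X_0-\mu),S(X_h-\mu)\rangle,\qquad S(x)=x/\|x\|,\quad S(0)=0,
$$

where $\mu$ is the spatial median. They proved consistency and a white noise central limit theorem. They illustrated the meaning of its sign with simulated autoregressions, in which a positive operator gives a positive correlogram and a negative operator gives an alternating one.

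To make this interpretation precise, consider the FAR(1) model $X_i=\Phi X_{i-1}+\varepsilon_i$. If $X_0$ has a covariance operator $C\neq0$, then for every innovation law

$$
\frac{\mathbb E\langle X_0-\mathbb EX_0,\,X_h-\mathbb EX_0\rangle}{\mathbb E\|X_0-\mathbb EX_0\|^2}=\frac{\operatorname{tr}(\Phi^hC)}{\operatorname{tr}C}. \tag{1}
$$

This is nonnegative when $\Phi$ is positive semidefinite, and it equals $\phi^h$ when $\Phi=\phi I$. We ask how much of this distribution-free behaviour a robust autocorrelation function can retain.

Our first two results are negative. The fSACF can have the wrong sign at every lag, even for the operator used in the simulations of Yeh et al. (2023). This contradicts none of their theorems, but it limits how the plot can be read. Nor can the defect be repaired by a gentler transformation. In dimension at least four, under mild regularity conditions, every fixed nonzero odd transformation whose increments vanish at infinity gives the wrong sign for some positive semidefinite $\Phi$. Even $x/\log(2+\|x\|)$ fails.

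Our third result shows that one data-driven scale is enough to get past this obstruction. Let $D_i=X_i-X_i'$, where $\{X_i'\}$ is an independent copy of the series, and put

$$
\tau_h=\frac1\eta\,\mathbb E\,\frac{\langle D_0,D_h\rangle}{\max(\|D_0\|,\|D_h\|,R)^2}.
$$

Here $0<\eta\le1/16$ is a tuning constant and $R$ is chosen so that $\tau_0=1$, which is possible whenever $P(D_0\ne0)>\eta$. For every FAR(1) series with semidefinite $\Phi$ and $\|\Phi\|<1$, the value $\tau_h$ is within relative error $15\eta$ of $\operatorname{tr}(\Phi^h\Sigma)$, where $\Sigma$ is a robust covariance operator of trace one. In particular its sign is correct. Both $\tau_h$ and its estimator are nonnegative definite sequences, and changing $m$ of $n$ curves moves the estimator by at most $10m/(\eta n)$.

The difficulty in the impossibility theorem is that one innovation law drives both the past and the present, so a negative contribution can be offset by its time reversal. We separate the two roles by making large innovations cancel. The difficulty in the positive theorem is that a sign requires a relative error bound, and this must survive arbitrarily heavy tails and eigenvalues of $\Phi$ near zero or one.

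Several earlier works bear on ours. Kim et al. (2023) survey functional white noise tests, López-Oriona et al. (2026) give a robust test based on quantiles, and Paindaveine (2009) studies lagged spatial signs in finite dimensions. For robust scalar autocorrelations, including the problem of keeping them nonnegative definite, see Ma and Genton (2000), Dürre et al. (2015) and Chang and Politis (2016). Correlations of transformed data go back to Huber (1981). Raymaekers and Rousseeuw (2021) develop them and observe that the usual correction of their bias destroys positive semidefiniteness.

The ingredients of $\tau_h$ also have precedents. For scalar data and $R=0$, its kernel is the folded ratio of Reschenhofer (2019), which modifies the ratio of Hurwicz (1950). Montañés and Ruiz (2026) extend this approach to all lags, calibrating the folded ratio through a truncated Cauchy model. Pairwise differences are a standard substitute for centring (Dümbgen, 1998; Visuri et al., 2000). Our $R$ is a scale of the type in Huber (1964), and $\Sigma$ is a multiple of the truncated covariance of Ke et al. (2019). To our knowledge, neither the impossibility theorem nor the distribution-free relative error bound has appeared before.

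Section 2 states the results, Section 3 covers computation and revisits the examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Problem statement and methodology

Throughout, $\mathbb H$ is a real separable Hilbert space and $x\otimes x$ is the operator $v\mapsto\langle x,v\rangle x$. Semidefinite operators are understood to be self-adjoint, and $|A|=(A^2)^{1/2}$ for self-adjoint $A$. For a strictly stationary series $\{X_i\}$, we write $\{X_i'\}$ for an independent copy of the whole series and $D_i=X_i-X_i'$.

**Definition 1.** A *FAR(1) series* is $X_i=\sum_{j\ge0}\Phi^j\varepsilon_{i-j}$, where $\Phi$ has operator norm $\|\Phi\|<1$, the $\varepsilon_i$ are iid, and the sum converges almost surely.

Convergence holds, for example, if $\mathbb E\log(1+\|\varepsilon_0\|)<\infty$. If $\{X_i\}$ is a FAR(1) series, then so is $\{D_i\}$, with the same operator and symmetric innovations.

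### 2.1 The sign of the spherical autocorrelation

Yeh et al. (2023) simulate from the kernel $c\exp\{-(t^2+s^2)/2\}$. Its operator has the form $\phi\,e\otimes e$ with $\|e\|=1$, so it is covered by the next result. All laws in the result are symmetric, and we take $\mu=0$.

**Theorem 1.** *Let $\dim\mathbb H\ge2$ and $\Phi=\phi\,e\otimes e$ with $\|e\|=1$.*

*(a) For each $0<|\phi|<1$, there is a symmetric four-point innovation law for which $\rho_h/\phi^h<0$ for all $h\ge1$.*

*(b) There are symmetric four-point innovation laws, depending on $\phi$, for which $\rho_1\to-1/8$ as $\phi\downarrow0$.*

*(c) For each $0<\phi\le1/2$ and each $\lambda\in[0,1)$, there is a symmetric innovation law on $\{-e,0,e\}$ for which $\rho_h=\lambda^h$ for all $h\ge1$.*

In (a) and (b), each series has $\|X_i\|$ bounded above and away from zero, so the inverse moment assumptions of Yeh et al. (2023) hold. Part (b) shows that a value of the wrong sign need not be small. Part (c) shows that the rate of decay can be unrelated to $\phi$, even for a series confined to a line.

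### 2.2 Fixed transformations

A natural response is to replace $S$ by another map $\psi$. We allow $\psi$ to take values in any real separable Hilbert space.

**Assumption 1.** The map $\psi$ is odd, not identically zero, bounded on bounded sets, and continuous on $\mathbb H\setminus\{0\}$. For every $x\ne0$ and $c>0$,

$$
\sup_{\|v\|\le c}\|\psi(tx+v)-\psi(tx)\|\to0\quad\text{as }t\to\infty. \tag{2}
$$

**Theorem 2.** *Let $\dim\mathbb H\ge4$ and let $\psi$ satisfy Assumption 1. There is a FAR(1) series, with bounded innovations and a positive semidefinite operator of rank two, such that*

$$
\mathbb E\langle\psi(D_0),\psi(D_1)\rangle<0.
$$

The theorem applies directly to measures built from differences, such as the spatial version of Kendall's tau. Since $\{D_i\}$ is itself a FAR(1) series symmetric about zero, it also applies to measures centred at the mean or the spatial median.

Assumption 1 holds for $\psi(x)=\xi(\|x\|)S(x)$ whenever $\xi$ is continuous on $[0,\infty)$, is not identically zero, and satisfies $\xi'(r)\to0$ as $r\to\infty$. This includes winsorizing at a fixed level, and $\xi(r)=r^\alpha$ for every $0\le\alpha<1$. By (1), the exponent $\alpha=1$ gives the correct sign, so this growth threshold is sharp.

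The assumption also covers scale-invariant kernels. Let $k\not\equiv0$ be bounded, symmetric, odd in each argument and continuous on $(\mathbb H\setminus\{0\})^2$, with $k(cx,cy)=k(x,y)$ for $c>0$. Suppose that $h\mapsto\mathbb Ek(X_0,X_h)$ is nonnegative definite for every stationary series, as an autocorrelation function should be. Periodic series with uniform phase then give $\sum_{a,b}k(x_a,x_b)\ge0$ for every finite list of points. Repeating points and changing their signs shows that $k$ is a positive semidefinite kernel. Its feature map $\psi(x)=k(x,\cdot)$ satisfies Assumption 1, because

$$
\|\psi(tx+v)-\psi(tx)\|=\|\psi(x+v/t)-\psi(x)\|.
$$

Hence no such measure always has the correct sign.

The obstruction is absent for scalar series, where monotone transformations preserve positive dependence (Lehmann, 1966). It also disappears if nonnegative definiteness is given up. Indeed, $\mathbb E\operatorname{sgn}\langle D_0,D_1\rangle\ge0$ for positive semidefinite $\Phi$, by the symmetry of $\varepsilon_1-\varepsilon_1'$.

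### 2.3 Definition of the max-normalized autocorrelation

Theorem 2 leaves room for transformations that depend on the marginal law. For $r>0$, define

$$
k_r(x,y)=\frac{\langle x,y\rangle}{\max(\|x\|,\|y\|,r)^2}
=\int_r^\infty\big\langle x\mathbf 1_{\{\|x\|\le s\}},\,y\mathbf 1_{\{\|y\|\le s\}}\big\rangle\,\frac{2\,ds}{s^3}. \tag{3}
$$

This kernel is continuous and bounded by one in absolute value. It equals $\langle\psi_r(x),\psi_r(y)\rangle$, where $\psi_r(x)$ is the function $s\mapsto x\mathbf 1_{\{s\ge\max(\|x\|,r)\}}$ in $L^2(2s^{-3}ds;\mathbb H)$. Put $\gamma_h(r)=\mathbb Ek_r(D_0,D_h)$ and fix $\eta\in(0,1)$.

**Assumption 2.** $P(X_0\ne X_0')>\eta$.

This holds whenever every atom of $X_0$ has mass less than $1-\eta$. The function $\gamma_0(r)=\mathbb E\min(1,\|D_0\|^2/r^2)$ decreases continuously from $P(D_0\ne0)$ to zero, and it does so strictly once it is below $P(D_0\ne0)$. Under Assumption 2, the equation $\gamma_0(R)=\eta$ therefore has a unique solution $R$.

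**Definition 2.** The *max-normalized autocorrelation* at lag $h$ and its associated covariance operator are

$$
\tau_h=\frac{\gamma_h(R)}\eta,\qquad \Sigma=\frac1\eta\,\mathbb E\,\frac{D_0\otimes D_0}{\max(\|D_0\|,R)^2}.
$$

By (3), the sequence $\tau_h$ is even and nonnegative definite, and $\tau_0=\operatorname{tr}\Sigma=1$. It is unchanged when the curves are translated, rotated or rescaled. It vanishes when $X_0$ and $X_h$ are independent, since $\mathbb E\psi_R(D_0)=0$. If $\mathbb E\|X_0\|^2<\infty$, dominated convergence shows that $\tau_h$ tends to the left side of (1) as $\eta\to0$.

Our main positive result is a robust form of (1).

**Theorem 3.** *Let $0<\eta\le1/16$, and let $\{X_i\}$ be a FAR(1) series satisfying Assumption 2. The following hold for every $h\ge1$.*

*(a) If $\Phi$ is self-adjoint, then*

$$
|\tau_h-\operatorname{tr}(\Phi^h\Sigma)|\le15\,\eta\,\operatorname{tr}(|\Phi|^h\Sigma).
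$$

*(b) If $\Phi=\phi I$ with $\phi\ne0$, then $1-7\eta\le\tau_h/\phi^h\le1$.*

*(c) For any $\Phi$ with $\|\Phi\|<1$,*

$$
|\tau_h-\operatorname{tr}(\Phi^h\Sigma)|\le\frac{4\eta\,\|\Phi^h\|}{1-\|\Phi^h\|^2}.
$$

For self-adjoint $\Phi$, the trace $\operatorname{tr}(|\Phi|^h\Sigma)$ vanishes only when $\Phi X_0$ is almost surely constant, in which case the series is iid. Apart from that case, part (a) gives $\tau_h>0$ at every lag for positive semidefinite $\Phi$. For negative semidefinite $\Phi$ it gives strictly alternating signs.

Some relative error is unavoidable for a bounded transformation, however it is tuned. For a scalar Gaussian autoregression with $0<\phi<1$, Hermite expansion shows that the lag-one correlation of an odd transformation is a weighted average of $\phi,\phi^3,\phi^5,\dots$. It equals $\phi$ only if the transformation is linear.

Both ingredients of Definition 2 matter. The scale cannot be fixed in advance, because $\psi_r$ satisfies Assumption 1 for each $r$. The common denominator cannot be replaced by separate winsorization of the two curves, as the next result shows.

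**Proposition 1.** *Let $\dim\mathbb H\ge2$ and $\eta\in(0,1)$. There is a FAR(1) series with positive semidefinite operator, satisfying Assumption 2, such that*

$$
\mathbb E\,\frac{\langle D_0,D_1\rangle}{\max(\|D_0\|,R)\max(\|D_1\|,R)}<0.
$$

### 2.4 Inference for $\tau_h$

Given $X_1,\dots,X_n$ and $h\ge0$, let

$$
\hat\gamma_h(r)=\frac1{n^2}\sum_{i,j=1}^{n-h}k_r(X_i-X_j,\,X_{i+h}-X_{j+h}),
$$

with empty sums equal to zero. If more than $\eta n^2$ of the pairs $(i,j)$ have $X_i\ne X_j$, there is a unique $\hat R$ with $\hat\gamma_0(\hat R)=\eta$. We then set $\hat\tau_{\pm h}=\hat\gamma_h(\hat R)/\eta$. Otherwise the estimator may be defined arbitrarily. No centre needs to be estimated.

**Theorem 4.** *(a) Whenever $\hat R$ is defined, $h\mapsto\hat\tau_h$ is nonnegative definite and $\hat\tau_0=1$.*

*(b) If two samples differ in at most $m$ positions and $\hat R$ is defined for both, their values of $\hat\tau_h$ differ by at most $10m/(\eta n)$ at every lag.*

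*(c) If $\{X_i\}$ is strictly stationary and ergodic and Assumption 2 holds, then $\hat R\to R$ and $\hat\tau_h\to\tau_h$ almost surely for each $h$.*

To obtain white noise bands, let $g(x)=\mathbb E\psi_R(x-X_0)$ and $\sigma^2=4\eta^{-2}\,\mathbb E\langle g(X_0),g(X_0')\rangle^2$. We estimate $\sigma^2$ by

$$
\hat\sigma^2=\frac4{\eta^2n}\sum_{i=1}^{n-1}\Big[\frac1n\sum_{j=1}^{n-1}k_{\hat R}(X_i-X_j,\,X_{i+1}-X_{j+1})\Big]^2.
$$

**Theorem 5.** *Suppose that the $X_i$ are iid and Assumption 2 holds. Then $0<\sigma\le1$ and $\hat\sigma\to\sigma$ almost surely. For every fixed $H\ge1$,*

$$
\sqrt n\,(\hat\tau_1,\dots,\hat\tau_H)^\top\overset{D}{\to}\mathcal N_H(0,\sigma^2 I_H).
$$

Thus $\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ is an asymptotic $1-\alpha$ white noise band at each lag, where $z_{1-\alpha/2}$ is the standard normal quantile. The portmanteau statistic $n\hat\sigma^{-2}\sum_{h=1}^H\hat\tau_h^2$ has a $\chi^2(H)$ limit. Neither conclusion requires moments or inverse moments.

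## 3 Implementation and examples

The estimator depends on the data only through the Gram matrix $\Gamma_{ij}=\langle X_i,X_j\rangle$, since

$$
\langle X_i-X_j,X_{i+h}-X_{j+h}\rangle=\Gamma_{i,i+h}-\Gamma_{i,j+h}-\Gamma_{j,i+h}+\Gamma_{j,j+h}.
$$

The scale $\hat R$ can be found by bisection, and each lag then costs $O(n^2)$ operations. Because $R\le(\mathbb E\|D_0\|^2/\eta)^{1/2}$, the choice $\eta=1/16$ puts the threshold at no more than four times the root mean square distance between two independent curves.

The series in Theorem 1 are symmetric with no atom at zero, so they have $P(X_0\ne X_0')\ge1/2$. The table compares the two measures on them for $\eta=1/30$, writing $\kappa=\langle e,\Sigma e\rangle>0$. Its entries follow from Theorems 1 and 3 and involve no simulation. The last row applies Theorem 3(b) on the line spanned by $e$.

| Series | Spherical autocorrelation | Max-normalized autocorrelation |
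|---|---|---|
| Theorem 1(a) | $\rho_h/\phi^h<0$ for all $h\geq1$ | $\kappa/2\le\tau_h/\phi^h\le3\kappa/2$ |
| Theorem 1(b) | $\rho_1\to-1/8$ as $\phi\downarrow0$ | $0<\tau_1\le3\phi/2$ |
| Theorem 1(c) | $\rho_h=\lambda^h$ for any chosen $\lambda\in[0,1)$ | $0.76\le\tau_h/\phi^h\le1$ |

## 4 Conclusion

The sign of the fSACF need not agree with the sign of the autoregressive operator. In dimension at least four, the same holds for every fixed transformation satisfying Assumption 1. Robustness, nonnegative definiteness and the correct sign can nevertheless be achieved together, by giving each lagged pair a common denominator with a data-driven floor.

The sign guarantee covers first-order autoregressions with iid innovations and semidefinite operators, and we make no such claim for other models. It also has a cost: the relative error bound is of order $\eta$, while the outlier bound is of order $1/\eta$. The constants have not been optimized. The best possible tradeoff between these two quantities remains open, as does the practical choice of $\eta$ in small samples.

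## Appendix A Technical details and proofs

For an ingredient $\xi_i$ of an innovation and its counterpart $\xi_i'$ in the independent copy, we write $\Delta\xi_i=\xi_i-\xi_i'$.

### A.1 Proof of Theorem 1

Let $f$ be a unit vector orthogonal to $e$, and let the $s_i$ be iid uniform signs.

**(a)** Let the $W_i$ be iid, independent of the signs, and equal to $1/p$ with probability $p$ and to $1$ otherwise. Then $\mathbb EW_0\le2$ and $\mathbb EW_0^2\ge1/p$. We may therefore fix $p$ so that

$$
K:=\mathbb EW_0^2-\frac{(\mathbb EW_0)^2}{1-\phi^2}>0.
$$

Take $\varepsilon_i=s_i(\delta e+W_i^{-1}f)$ with $\delta>0$. Then $X_i=\delta Y_ie+s_iW_i^{-1}f$, where $Y_i=\sum_{j\ge0}\phi^js_{i-j}$. Define

$$
u(y)=\mathbb E\frac{\delta yW_0}{\sqrt{1+\delta^2y^2W_0^2}},\qquad v(y)=\mathbb E\frac1{\sqrt{1+\delta^2y^2W_0^2}}.
$$

For $h\ge1$ we have $\rho_h=\mathbb E[u(Y_0)u(Y_h)+s_0s_hv(Y_0)v(Y_h)]$.

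Write $Y_h=N+\phi^hY_0$, where $(N,s_h)$ is independent of $(Y_0,s_0)$. By symmetry, $\mathbb Eu(Y_0)=\mathbb E[s_0v(Y_0)]=0$. The expression for $\rho_h$ thus vanishes when $Y_h$ is replaced by $N$. With $N_t=N+t\phi^hY_0$, it follows that

$$
\frac{\rho_h}{\phi^h}=\int_0^1\mathbb E\big[Y_0u(Y_0)u'(N_t)+Y_0s_0s_hv(Y_0)v'(N_t)\big]\,dt.
$$

All arguments lie in $\{|y|\le(1-|\phi|)^{-1}\}$. Uniformly on this set, as $\delta\to0$,

$$
\begin{aligned}
u(y)&=\delta y\,\mathbb EW_0+O(\delta^3),& u'(y)&=\delta\,\mathbb EW_0+O(\delta^3),\\
v(y)&=1+O(\delta^2),& v'(y)&=-\delta^2y\,\mathbb EW_0^2+O(\delta^4).
\end{aligned}
$$

Also $\mathbb EY_0^2=(1-\phi^2)^{-1}$ and $\mathbb E[Y_0s_0s_hN_t]=1$. Hence $\rho_h/\phi^h=-K\delta^2+O(\delta^4)$ uniformly in $h$, and a small $\delta$ gives the claim.

**(b)** Independently of the signs and of each other, call each time *large* or *small* with probability $1/2$. Set $\varepsilon_i=s_i(e+\phi^{-1}f)$ at large times and $\varepsilon_i=s_i(\phi e+\phi^{3/2}f)$ at small times. Let $\phi\downarrow0$.

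At a large time, $S(X_i)\to s_if$. At a small time following a small time, $S(X_i)\to s_ie$. At a small time following a large time,

$$
X_i=\{\phi(s_i+s_{i-1})+O(\phi^2)\}e+s_i\phi^{3/2}f.
$$

In this case $S(X_i)$ tends to $s_ie$ if $s_i=s_{i-1}$, and to $-s_{i-1}f$ otherwise.

Unless time $0$ is large and time $1$ is small, the limit of $\langle S(X_0),S(X_1)\rangle$ averages to zero over $s_1$. The remaining case has probability $1/4$, and there the limit is $0$ or $-1$ with equal probability. Bounded convergence gives $\rho_1\to-1/8$.

**(c)** Let $\varepsilon_i=0$ with probability $\lambda$, and let $\varepsilon_i=s_ie$ otherwise. Since $\sum_{j\ge1}\phi^j\le1$, almost surely $S(X_i)$ equals the most recent nonzero innovation. The signs at times $0$ and $h$ come from the same innovation with probability $\lambda^h$. Otherwise they are independent with mean zero. ∎

### A.2 Proof of Theorem 2

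Suppose, for a contradiction, that $\mathbb E\langle\psi(D_0),\psi(D_1)\rangle\ge0$ for every series of the stated kind. Choose $x$ with $\psi(x)\ne0$. Let $V$ be a two-dimensional subspace containing $x$, and let $f,g$ be orthonormal vectors in $V^\perp$. Fix a unit vector $e\in V$ and two even, smooth, compactly supported probability densities $\nu_0,\nu_1$ on $V$.

For an integer $q\ge2$, put $p=q^{-1/4}$ and define iid triples $(\alpha_i,\zeta_i,\beta_i)$ as follows.

- The variable $\alpha_i$ is $0$ with probability $p$, and is otherwise uniform on $\{1,\dots,q\}$.
- Given $\alpha_i$, the vector $\zeta_i$ has density $\nu_0$ if $\alpha_i=0$ and density $\nu_1$ otherwise.
- The variable $\beta_i$ is independent of these and uniform on $\{\pm1,\dots,\pm q\}$. We write $b_i=|\beta_i|$.

For $\phi,\lambda\in(0,1)$ and $L,M>0$, take

$$
A=\phi\,e\otimes e,\qquad \Phi=A+\lambda f\otimes f,\qquad
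\varepsilon_i=\zeta_i+L(\alpha_i+\lambda^{-1}b_i)f+M\beta_ig.
$$

Put $Z_i=\sum_{j\ge0}A^j\Delta\zeta_{i-j}$ and $N_i=\Delta\alpha_i+\Delta b_{i-1}$. Then $D_i=Y_i+M\Delta\beta_i\,g$, where

$$
Y_i=Z_i+L\Big(\lambda^{-1}\Delta b_i+\sum_{j\ge0}\lambda^jN_{i-j}\Big)f.
$$

We pass to the limit in the assumed inequality one parameter at a time, holding the remaining parameters fixed.

*Step 1: $M\to\infty$.* Negating $(\beta_i,\beta_i')$ at one time $i$ preserves the joint law and changes only the $g$-coordinate of $D_i$. Averaging over these sign changes at times $0$ and $1$, and using oddness, we may replace each $\psi(D_i)$ by

$$
\tfrac12\{\psi(M\Delta\beta_i\,g+Y_i)-\psi(M\Delta\beta_i\,g-Y_i)\}.
$$

This equals $\psi(Y_i)$ on $\{\Delta\beta_i=0\}$. On the complement it tends to zero uniformly by (2), because $Y_i$ is bounded. Hence

$$
\mathbb E\big[\langle\psi(Y_0),\psi(Y_1)\rangle\,\big|\,\Delta\beta_0=\Delta\beta_1=0\big]\ge0.
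$$

*Step 2: $\lambda\to0$.* On the conditioning event, $Y_0\to Z_0+LN_0f$ and $Y_1\to Z_1+L\Delta\alpha_1f$ boundedly. These limits are independent of that event. They are almost surely nonzero, since $Z_0$ and $Z_1$ have densities on $V$. Put $W=\Delta\zeta_1+L\Delta\alpha_1f$ and $G_L(y)=\mathbb E\psi(y+W)$. As $W$ is independent of $(Z_0,N_0)$, bounded convergence gives

$$
\mathbb E\langle\psi(Z_0+LN_0f),G_L(AZ_0)\rangle\ge0. \tag{4}
$$

*Step 3: $L\to\infty$.* Since $W$ is symmetric, $G_L(y)=\frac12\mathbb E[\psi(W+y)-\psi(W-y)]$. Thus $G_L$ is odd, and by (2) it converges uniformly on bounded subsets of $V$ to

$$
G(y)=\mathbb E\big[\psi(y+\Delta\zeta_1)\mathbf 1_{\{\Delta\alpha_1=0\}}\big].
$$

Negating all the $\zeta_i$ and $\zeta_i'$ shows that $(Z_0,N_0)$ and $(-Z_0,N_0)$ have the same law. The left side of (4) therefore equals

$$
\tfrac12\,\mathbb E\langle\psi(LN_0f+Z_0)-\psi(LN_0f-Z_0),\,G_L(AZ_0)\rangle.
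$$

Applying (2) on $\{N_0\ne0\}$, we obtain $\mathbb E[\langle\psi(Z_0),G(AZ_0)\rangle\mid N_0=0]\ge0$.

*Step 4: $\phi\to0$.* On $V$, the function $G$ is the convolution of $\psi$ with

$$
p^2\,\nu_0*\nu_0+(1-p)^2q^{-1}\,\nu_1*\nu_1.
$$

It is therefore smooth, and $G(0)=0$. Define

$$
m_\nu(e)=-\int_V\psi(u)\,\partial_e(\nu*\nu)(u)\,du,
$$

which is linear in $e$. As $\phi\to0$, the vector $Z_0$ converges boundedly to $\Delta\zeta_0$, which is almost surely nonzero. Dividing the inequality of Step 3 by $\phi p^2$ and taking the limit gives

$$
\Big\langle\mathbb E\big[\langle\Delta\zeta_0,e\rangle\psi(\Delta\zeta_0)\,\big|\,N_0=0\big],\;m_{\nu_0}(e)+\frac{(1-p)^2}{p^2q}\,m_{\nu_1}(e)\Big\rangle\ge0. \tag{5}
$$

*Step 5: $q\to\infty$.* The variable $N_0$ is the difference of two iid variables with values in $\{1,\dots,2q\}$, so $P(N_0=0)\ge1/(2q)$. Also $P(N_0=0\mid\alpha_0,\alpha_0')\le1/q$. It follows that

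$$
P(\alpha_0\alpha_0'=0\mid N_0=0)\le4p\to0.
$$

Thus the conditional law of $\Delta\zeta_0$ converges in total variation to $\nu_1*\nu_1$, within a fixed compact set. Since $p^2q\to\infty$, inequality (5) yields

$$
\Big\langle\int_V\langle z,e\rangle\psi(z)(\nu_1*\nu_1)(z)\,dz,\;m_{\nu_0}(e)\Big\rangle\ge0. \tag{6}
$$

The two factors now involve densities that can be chosen separately.

*Step 6: the contradiction.* Let $\nu_1$ converge weakly, within a compact set, to the uniform law on $\{\pm x/2\}$. The map $z\mapsto\langle z,e\rangle\psi(z)$ is continuous everywhere, so (6) gives

$$
\langle x,e\rangle\,\langle\psi(x),m_{\nu_0}(e)\rangle\ge0\quad\text{for all }e\in V.
$$

A linear functional that is nonnegative on an open half-plane bounded by a line through the origin vanishes on that line. Let $d\in V$ be a unit vector orthogonal to $x$, and put $w(u)=\langle\psi(x),\psi(u)\rangle$. We conclude that

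$$
\int_V w\,\partial_d(\nu*\nu)=0
$$

for every even, smooth, compactly supported density $\nu$.

Applying this to $\nu$, $\nu'$ and $(\nu+\nu')/2$ gives $\int w\cdot\{(\partial_d\nu)*\nu'\}=0$. Letting the support of $\nu'$ shrink to zero gives $\int w\,\partial_d\nu=0$. By linearity this holds for every even test function. It holds for odd test functions too, because $w$ is odd.

Hence $\partial_dw=0$ as a distribution. Since $w$ is continuous on $\{u\in V:\langle u,x\rangle>0\}$, it is constant along the line $x+\mathbb Rd$. Consequently, for every $t$,

$$
\|\psi(x)\|^2=\tfrac12\{w(x+td)+w(x-td)\}=\tfrac12\langle\psi(x),\,\psi(td+x)-\psi(td-x)\rangle.
$$

The right side tends to zero by (2), contradicting $\psi(x)\ne0$. ∎

### A.3 Proof of Theorem 3

Rescale so that $R=1$, and put $A=\Phi^h$. Then $D_h=AD_0+U$, where $U$ is symmetric and independent of $D_0$. Moreover $D_0=\sum_{j\ge0}A^jU_j$ for iid copies $U_j$ of $U$. Let $b(x)=\min(1,\|x\|)$, so that $\mathbb Eb(D_0)^2=\eta$.

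The first lemma transfers this information about $D_0$ to $U$.

**Lemma 1.** *(i) For every bounded positive semidefinite operator $B$,*

$$
\mathbb E\frac{\langle U,BU\rangle}{\max(1,\|U\|)^2}\le\frac{16}9\,\mathbb E\frac{\langle D_0,BD_0\rangle}{\max(1,\|D_0\|)^2}.
$$

*(ii) $\sum_{j\ge0}\mathbb Eb(A^jU)^2\le7\eta/2$.*

*Proof.* (i) Put $W=AD_0$. Both $U+W$ and $U-W$ have the law of $D_0$, and

$$
\max(1,\|U\pm W\|)\le\max(1,\|U\|)(1+\|D_0\|).
$$

The parallelogram identity and independence therefore give

$$
\mathbb E\frac{\langle D_0,BD_0\rangle}{\max(1,\|D_0\|)^2}\ge\mathbb E\frac{\langle U,BU\rangle}{\max(1,\|U\|)^2}\cdot\mathbb E(1+\|D_0\|)^{-2}.
$$

The last factor is at least $\mathbb E\{1-b(D_0)\}^2\ge(1-\sqrt\eta)^2\ge9/16$.

(ii) Take finitely many vectors $v_j$ with $\omega=\sum\|v_j\|^2>0$, and independent uniform signs $s_j$. The variable $Z=\|\sum s_jv_j\|^2$ has $\mathbb EZ=\omega$ and $\mathbb EZ^2\le3\omega^2$. For $0<c\le1$, we have $\min(1,Z)\ge cZ-c^2Z^2/4$. Choosing $c=\min\{1,2/(3\omega)\}$ yields

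$$
\mathbb E\min(1,Z)\ge\tfrac13\big\{1-(1-\tfrac32\omega)_+^2\big\}\ge\tfrac13(1-e^{-3\omega}).
$$

The bound is trivial when $\omega=0$. By symmetry we may attach independent signs to the vectors $A^jU_j$ and apply it conditionally. Passing to the limit along partial sums gives

$$
1-3\eta\le\prod_{j\ge0}\mathbb Ee^{-3\|A^jU\|^2}\le\exp\Big\{-(1-e^{-3})\sum_{j\ge0}\mathbb Eb(A^jU)^2\Big\},
$$

where we used $1-e^{-3t}\ge(1-e^{-3})\min(1,t)$. By convexity, $-\log(1-3\eta)\le16\eta\log(16/13)$ for $\eta\le1/16$. Finally, $16\log(16/13)/(1-e^{-3})<7/2$. ∎

Now fix $x,u\in\mathbb H$. Put $r=\max(1,\|x\|)$ and $z_t=u+tAx$, and define

$$
J=\{t\in[0,1]:\|z_t\|>r\},\qquad Q(u)=\langle u,(I-AA^*)^{-1}u\rangle.
$$

The function $k_1(x,\cdot)$ is linear on the ball of radius $r$. The second lemma bounds the time that $z_t$ spends outside this ball, uniformly in $x$.

**Lemma 2.** *The Lebesgue measure of $J$ satisfies $|J|\le b(u)$ and $|J|\le\min\{1,Q(u)\}$.*

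*Proof.* If $t\in J$, then $r<\|u\|+tr$, and so $1-t<\|u\|$. This proves the first bound.

For the second, consider the operator $T(v,w)=Av+(I-AA^*)^{1/2}w$ from $\mathbb H^2$ to $\mathbb H$. It satisfies $TT^*=I$ and so has norm one. Hence $\|z_t\|^2\le t^2\|x\|^2+Q(u)\le tr^2+Q(u)$. Thus $t\in J$ implies $1-t<Q(u)$. ∎

The function $t\mapsto k_1(x,z_t)=\langle x,z_t\rangle/\max(r,\|z_t\|)^2$ is Lipschitz. Integrating its derivative gives

$$
k_1(x,u+Ax)-k_1(x,u)=\frac{\langle x,Ax\rangle}{r^2}-\int_JF_t\,dt,
$$

where

$$
F_t=\Big(\frac1{r^2}-\frac1{\|z_t\|^2}\Big)\langle x,Ax\rangle+\frac{2\langle x,z_t\rangle\langle z_t,Ax\rangle}{\|z_t\|^4}.
$$

Here $\|z_t\|=r$ for at most two values of $t$, unless $Ax=0$, in which case the identity is trivial.

Substitute $(x,u)=(D_0,U)$. Symmetry and independence give $\mathbb Ek_1(D_0,U)=0$, so

$$
\eta\{\operatorname{tr}(A\Sigma)-\tau_h\}=\mathbb E\int_JF_t\,dt. \tag{7}
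$$

For $t\in J$, write $\theta=r/\|z_t\|\in(0,1)$. If $A$ is self-adjoint, then $Q(u)=\sum_{j\ge0}\|A^ju\|^2$, and Lemma 1(ii) gives

$$
\mathbb E\min\{1,Q(U)\}\le7\eta/2. \tag{8}
$$

**(a)** Put $\|x\|_A=\langle x,|A|x\rangle^{1/2}$ and $a(x)=\|x\|_A/\max(1,\|x\|)$. Since $A$ is a self-adjoint contraction,

$$
|\langle x,Ax\rangle|\le\|x\|_A^2,\qquad|\langle z_t,Ax\rangle|\le\|u\|_A\|x\|_A+\|x\|_A^2.
$$

For $t\in J$ we also have $\max(1,\|u\|)\le2\|z_t\|$, because $\|u\|\le\|z_t\|+r$ and $1\le r<\|z_t\|$. Therefore

$$
\begin{aligned}
|F_t|&\le(1-\theta^2+2\theta^3)\,a(x)^2+\frac{2\|x\|\,\|x\|_A\|u\|_A}{\|z_t\|^3}\\
&\le2a(x)^2+4a(x)b(x)a(u).
\end{aligned}
$$

Let $\Lambda=\mathbb Ea(D_0)^2=\eta\operatorname{tr}(|A|\Sigma)$. Use the second bound of Lemma 2 on the first term, and the first bound on the second term. Independence then gives

$$
\mathbb E\int_J|F_t|\,dt\le2\Lambda\,\mathbb E\min\{1,Q(U)\}+4\,\mathbb E[a(D_0)b(D_0)]\,\mathbb E[a(U)b(U)].
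$$

By Cauchy–Schwarz, $\mathbb E[a(D_0)b(D_0)]\le\sqrt{\Lambda\eta}$. Cauchy–Schwarz and Lemma 1(i), with $B=|A|$ and $B=I$, give $\mathbb E[a(U)b(U)]\le\frac{16}9\sqrt{\Lambda\eta}$. With (8), the right side is at most $(7+64/9)\eta\Lambda\le15\eta\Lambda$. Dividing (7) by $\eta$ proves (a).

**(b)** If $A=\phi^hI$, then

$$
\frac{F_t}{\phi^h}=(1-\theta^2)b(x)^2+\frac{2\langle x,z_t\rangle^2}{\|z_t\|^4}\in[0,\,2b(x)^2].
$$

By (7), Lemma 2 and (8), we get $0\le1-\tau_h/\phi^h\le7\eta$.

**(c)** In general, $|F_t|\le(1+\theta^2)\|A\|b(x)^2\le2\|A\|b(x)^2$. Also $\min\{1,Q(u)\}\le b(u)^2/(1-\|A\|^2)$, and $\mathbb Eb(U)^2\le16\eta/9$ by Lemma 1(i). Substitution in (7) proves (c), since $32/9<4$. ∎

### A.4 Proof of Proposition 1

Let $e,f$ be orthonormal and let the $\xi_i$ be iid standard normal. Put $w_r(x)=x/\max(\|x\|,r)$ and $G_r(y)=\mathbb Ew_r(y+\Delta\xi_0f)$. Let $R_0$ solve $\mathbb E\min\{1,(\Delta\xi_0)^2/R_0^2\}=\eta$.

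By dominated convergence, the derivative of $G_{R_0}$ at zero has eigenvectors $e$ and $f$, with respective eigenvalues

$$
\mathbb E\big[\max(|\Delta\xi_0|,R_0)^{-1}\big]\quad\text{and}\quad R_0^{-1}P(|\Delta\xi_0|<R_0).
$$

These are unequal. For a small multiple $y$ of $e+f$, the vectors $y$ and $G_{R_0}(y)$ are thus linearly independent. Choose a unit vector $v$ with $\langle v,y\rangle>0>\langle v,G_{R_0}(y)\rangle$.

Let the $\theta_i$ be iid Bernoulli variables with mean $0<p<\eta/2$, independent of the $\xi_i$. Take

$$
\varepsilon_i=\xi_if+L\theta_iv,\qquad\Phi=\frac{y\otimes y}{L\langle v,y\rangle}.
$$

The Gaussian component ensures Assumption 2. As $L\to\infty$,

$$
D_i=\Delta\xi_if+L\Delta\theta_iv+\Delta\theta_{i-1}y+o_P(1).
$$

The function $\gamma_0$ converges pointwise to a function that decreases continuously from $1$ to $2p(1-p)<\eta$, strictly once it is below $1$. Hence $R$ converges to some $R_p\in(0,\infty)$. The limiting function is uniformly within $4p$ of the one defining $R_0$, so $R_p\to R_0$ as $p\to0$.

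For fixed $p$, the vector $w_R(D_i)$ converges in probability to $\Delta\theta_iv$ on $\{\Delta\theta_i\ne0\}$, and to $w_{R_p}(\Delta\xi_if+\Delta\theta_{i-1}y)$ otherwise. Given all variables up to time $0$, the limit at time $1$ has mean $P(\Delta\theta_1=0)\,\Delta\theta_0\,G_{R_p}(y)$. Therefore

$$
\mathbb E\langle w_R(D_0),w_R(D_1)\rangle\to P(\Delta\theta_1=0)\,P(\Delta\theta_0\ne0)\,\langle v,G_{R_p}(y)\rangle.
$$

The limit is negative for small $p$, and a large $L$ then gives the claim. ∎

### A.5 Proof of Theorem 4

For $r<r'$, formula (3) shows that $k_r-k_{r'}$ is a positive semidefinite kernel. Its absolute value at $(x,y)$ is thus at most the average of its values at $(x,x)$ and $(y,y)$. Consequently

$$
|\hat\gamma_h(r)-\hat\gamma_h(r')|\le|\hat\gamma_0(r)-\hat\gamma_0(r')|,\qquad\|k_r-k_{r'}\|_\infty\le1-(r/r')^2. \tag{9}
$$

**(a)** Let $\Psi_{ij}=\psi_{\hat R}(X_i-X_j)$ for $1\le i,j\le n$, and let $\Psi_{ij}=0$ for all other pairs of integers. For any finitely supported real sequence $(c_a)$,

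$$
\sum_{a,b}c_ac_b\,\hat\gamma_{|a-b|}(\hat R)=\frac1{n^2}\sum_{i,j\in\mathbb Z}\Big\|\sum_ac_a\Psi_{i+a,j+a}\Big\|^2\ge0.
$$

**(b)** Mark quantities from the second sample with a tilde. At lag zero, at most $2mn$ summands change, each by at most $1$. At lag $h$, at most $4mn$ summands change, each by at most $2$. Using (9) and $\hat\gamma_0(\hat R)=\eta=\tilde\gamma_0(\tilde R)$, we get

$$
|\hat\gamma_h(\hat R)-\tilde\gamma_h(\tilde R)|\le|\tilde\gamma_0(\tilde R)-\hat\gamma_0(\tilde R)|+|\hat\gamma_h(\tilde R)-\tilde\gamma_h(\tilde R)|\le\frac{10m}n.
$$

**(c)** By the ergodic theorem and separability, the empirical law of $(X_i,X_{i+h})$ almost surely converges weakly to the law of $(X_0,X_h)$. Its finite powers then converge weakly as well. Since $k_r$ is bounded and continuous, $\hat\gamma_h(r)\to\gamma_h(r)$ for all $r>0$.

The case $h=0$, together with monotonicity, shows that $\hat R$ is eventually defined and tends to $R$. Finally, (9) gives $|\hat\gamma_h(\hat R)-\hat\gamma_h(R)|\le|\eta-\hat\gamma_0(R)|\to0$. ∎

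### A.6 Proof of Theorem 5

Fix $h\ge0$ and put $Y_i=(X_i,X_{i+h})$. For a bounded symmetric kernel $u$, let $u_0=\mathbb Eu(Y_0,Y_0')$ and $u_1(y)=\mathbb Eu(y,Y_0')-u_0$. The decomposition of Hoeffding (1948) gives

$$
\frac1{n^2}\sum_{i,j=1}^{n-h}u(Y_i,Y_j)=u_0+\frac2n\sum_{i=1}^{n-h}u_1(Y_i)+\delta_n,\qquad\mathbb E\delta_n^2\le\frac{C_h\|u\|_\infty^2}{n^2}. \tag{10}
$$

To verify the bound, let $u_2(y,y')=u(y,y')-u_0-u_1(y)-u_1(y')$. The expectation of $u_2(Y_i,Y_j)u_2(Y_k,Y_l)$ vanishes if one index is at distance greater than $h$ from the other three. Only $O(n^2)$ quadruples remain. Replacing $n-h$ by $n$ in the coefficients costs a further $O(\|u\|_\infty/n)$.

*Known scale.* For $h\ge1$, take $u((x,y),(x',y'))=k_R(x-x',y-y')$. Since $\mathbb Eg(X_0)=0$, we have $u_0=0$ and $u_1(x,y)=\langle g(x),g(y)\rangle$. Thus

$$
\sqrt n\,\hat\gamma_h(R)=\frac2{\sqrt n}\sum_{i=1}^{n}\langle g(X_i),g(X_{i+h})\rangle+o_P(1).
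$$

The summands are bounded, centred, and uncorrelated for distinct pairs $(i,h)$. For a centred, square-integrable, strictly stationary $H$-dependent sequence, the normalized sums are asymptotically normal with variance equal to the sum of the autocovariances (Brockwell and Davis, 1991, Theorem 6.4.2). With the Cramér–Wold device, this gives the asserted limit for $\sqrt n\,\eta^{-1}(\hat\gamma_1(R),\dots,\hat\gamma_H(R))$.

*Estimated scale.* For fixed $t\in\mathbb R$ and large $n$, let $r_n(t)$ solve $\gamma_0(r)=\eta+t/\sqrt n$. Then $r_n(t)\to R$, and $\|k_{r_n(t)}-k_R\|_\infty\to0$ by (9). Apply (10) to this difference of kernels. Its linear term has variance $o(1/n)$, so

$$
\sqrt n\{\hat\gamma_h(r_n(t))-\hat\gamma_h(R)\}\overset P\to\begin{cases}t,&h=0,\\0,&h\ge1.\end{cases}
$$

Also $T_n=\sqrt n\{\eta-\hat\gamma_0(R)\}$ is bounded in probability by (10). For $h\ge1$, inequality (9) now gives

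$$
\sqrt n\,|\hat\gamma_h(\hat R)-\hat\gamma_h(R)|\le\sqrt n\,|\eta-\hat\gamma_0(r_n(t))|+o_P(1)=|T_n-t|+o_P(1).
$$

We may minimize the right side over any fixed finite set of values of $t$. Taking a fine grid in a large interval shows that the left side is $o_P(1)$. This proves the limit law.

*The variance.* Expanding $\mathbb E\|\psi_R(D_0)-g(X_0)+g(X_0')\|^2\ge0$ gives $2\,\mathbb E\|g(X_0)\|^2\le\eta$. Hence $\sigma\le1$ by Cauchy–Schwarz.

The number $\eta\sigma/2$ is the Hilbert–Schmidt norm of the covariance operator of $g(X_0)$. So $\sigma=0$ would force $g(X_0)=0$ almost surely. With $w(x)=x/\sqrt{1+\|x\|^2}$, we would then have, for almost every $s>R$,

$$
0=2\,\mathbb E\big[\langle w(X_0),D_0\rangle\mathbf 1_{\{\|D_0\|\le s\}}\big]=\mathbb E\big[\langle w(X_0)-w(X_0'),D_0\rangle\mathbf 1_{\{\|D_0\|\le s\}}\big].
$$

The right side is positive for large $s$, because $w$ is the gradient of a strictly convex function and $P(D_0\ne0)>0$. Thus $\sigma>0$.

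Finally, by (9) and Theorem 4(c), replacing $\hat R$ by $R$ changes $\hat\sigma^2$ by $o(1)$ almost surely. Up to a factor tending to one, the result is the integral of a bounded continuous function against the third power of the empirical law of $(X_i,X_{i+1})$. It therefore converges almost surely to $4\eta^{-2}\,\mathbb E\langle g(X_0),g(X_1)\rangle^2=\sigma^2$. ∎

## References

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Brockwell, P. J. and R. A. Davis (1991). *Time Series: Theory and Methods* (2nd ed.). Springer.

Chang, C. C. and D. N. Politis (2016). Robust autocorrelation estimation. *Journal of Computational and Graphical Statistics* 25, 144–166.

Dümbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. *Annals of the Institute of Statistical Mathematics* 50, 471–491.

Dürre, A., R. Fried, and T. Liboschik (2015). Robust estimation of (partial) autocorrelation. *WIREs Computational Statistics* 7, 205–222.

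Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Horváth, L. and P. Kokoszka (2012). *Inference for Functional Data with Applications*. Springer.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Hurwicz, L. (1950). Least-squares bias in time series. In T. C. Koopmans (Ed.), *Statistical Inference in Dynamic Economic Models*. Wiley.

Ke, Y., S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statistical Science* 34, 454–471.

Kim, M., P. Kokoszka, and G. Rice (2023). White noise testing for functional time series. *Statistics Surveys* 17, 119–168.

Kokoszka, P., G. Rice, and H. L. Shang (2017). Inference for the autocovariance of a functional time series under conditional heteroscedasticity. *Journal of Multivariate Analysis* 162, 32–50.

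Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics* 37, 1137–1153.

López-Oriona, Á., Y. Sun, and H. L. Shang (2026). White noise testing for functional time series via functional quantile autocorrelation. arXiv:2601.09371.

Ma, Y. and M. G. Genton (2000). Highly robust estimation of the autocovariance function. *Journal of Time Series Analysis* 21, 663–684.

Mestre, G., J. Portela, G. Rice, A. Muñoz San Roque, and E. Alonso (2021). Functional time series model identification and diagnosis by means of auto- and partial autocorrelation analysis. *Computational Statistics & Data Analysis* 155, 107108.

Montañés, A. and E. Ruiz (2026). Robust estimation of the autocorrelation function via forward ratios. arXiv:2607.23744.

Paindaveine, D. (2009). On multivariate runs tests for randomness. *Journal of the American Statistical Association* 104, 1525–1538.

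Raymaekers, J. and P. J. Rousseeuw (2021). Fast robust correlation for high-dimensional data. *Technometrics* 63, 184–198.

Reschenhofer, E. (2019). Heteroscedasticity-robust estimation of autocorrelation. *Communications in Statistics – Simulation and Computation* 48, 1251–1263.

Visuri, S., V. Koivunen, and H. Oja (2000). Sign and rank covariance matrices. *Journal of Statistical Planning and Inference* 91, 557–575.

Yeh, C.-K., G. Rice, and J. A. Dubin (2023). Functional spherical autocorrelation: A robust estimate of the autocorrelation of a functional time series. *Electronic Journal of Statistics* 17, 650–687. arXiv:2207.05806.
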